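# Exercise Boundaries under Volatility Ambiguity: Regularity for Convex Payoffs, Corners under Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exercise boundary of an ambiguity-averse decision maker who observes several state variables with ambiguous volatility. Suppose that the data are regular, the diffusion is nondegenerate, and the set of covariances has a least element. Consider a boundary point near which the payoff is convex and waiting has a strictly negative instantaneous return. We prove that the least covariance is asymptotically a worst case there. Moreover, either the boundary is locally $C^1$ or the exercise region has density zero. This holds in every dimension and covers Pucci's minimal operator. The payoff assumption cannot be dropped. For sufficiently many identical uncorrelated assets, a sufficiently wide volatility interval and a quadratic loss, we construct a solution whose exercise region is a symmetric cone with nonempty interior.

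Keywords: Optimal stopping; Volatility ambiguity; Free boundary; Obstacle problem

JEL Codes: C61, D81

## 1 Introduction

Couanau's working paper reduces optimal stopping under volatility ambiguity to a free boundary problem and solves it for investment options with one state variable. Two conclusions emerge. Exercise occurs at a threshold with smooth pasting, as it does without ambiguity. Before exercise, the worst case is the lowest volatility. The paper leaves open what survives for more complicated claims, such as barrier options.

With several state variables, the threshold becomes an exercise boundary whose shape is unknown. If the value function is convex, the lowest volatility is a worst case and the problem is classical. But convexity of the value is a global property. It can be destroyed by a barrier, a flow payoff, state-dependent coefficients, or the shape of the payoff far from the point of exercise.

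Without that convexity, the regularity theory for convex fully nonlinear operators does not apply. That theory describes a decision maker who chooses the volatility. An ambiguity-averse decision maker faces a minimum over volatilities, which is a concave operator.

Our first contribution is a local theory for covariance sets that have a least element. Theorem 1 shows that, when this element is a worst case for the payoff, the entire solutions that describe the boundary at small scales solve the *linear* obstacle problem. Theorem 2 deduces that both one-dimensional conclusions have counterparts in every dimension, wherever the payoff is locally convex and waiting has a strictly negative instantaneous return.

Our second contribution shows that risk aversion can overturn both conclusions in the simplest multi-asset model. The assets are identical and uncorrelated, each volatility lies in the same interval, and the payoff is $-|x|^2$. If the interval is wide and the number of assets is large, Theorem 3 gives a solution whose exercise boundary has a conical point. Three different worst cases meet there. No such point exists without ambiguity.

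Section 2 reviews earlier work. Section 3 gives the general results, Section 4 treats uncorrelated assets, and Section 5 concludes. The appendices contain the tools and the proofs.

## 2 Related literature

Epstein and Ji (2013) develop preferences under ambiguous volatility. Bayraktar and Huang (2013) and Nutz and Zhang (2015) establish values and dynamic programming for games between a stopper and a controller of volatility. Our concern is the geometry of the stopping region.

For linear operators, the alternative between regular points and points of zero density is due to Caffarelli (1977, 1998). Eberle, Figalli and Weiss (2025) classify the entire solutions. For convex fully nonlinear operators, see Lee (1998), Lee and Shahgholian (2001), Figalli and Shahgholian (2014), Indrei and Minne (2016), and Savin and Yu (2019).

Lee and Park (2018) point out the lack of a corresponding theory for concave operators. Cao and Li (2026) describe entire solutions for differentiable concave operators, but above dimension two they assume that the solution is convex. Zahl (2026) proves that flat free boundaries are smooth for smooth operators without convexity, and raises the case of the concave extremal operator. For that operator, Theorems 1 and 2 prove convexity and Caffarelli's alternative, with no flatness assumption.

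The extremal rescaling in Theorem 1 adapts an argument of Caffarelli, Karp and Shahgholian (2000), also used by Figalli and Shahgholian. We apply it to a linear generator instead of a second directional derivative. The directional monotonicity argument in Theorem 2 follows Petrosyan, Shahgholian and Uraltseva (2012).

Singular homogeneous solutions are often obtained by designing an operator to fit a given function, as in Nadirashvili and Vlăduţ (2007). In Theorem 3 the operator is prescribed by the model. The Bellman solutions of homogeneity close to two found by Fernández-Real (2026) suggested gluing quadratic forms. Our gluing is a Lyapunov–Schmidt reduction guided by the exit asymptotics of Freidlin and Wentzell (1984).

## 3 Optimal stopping with several state variables

Let $D\subset\mathbb R^n$ be a ball and $\Theta$ a compact convex set of positive definite matrices. Until its exit time $\zeta$ from $D$, the state follows

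$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad d\langle B\rangle_t=\gamma_t\,dt,\quad \gamma_t\in\Theta .$$

The set of priors $\mathcal P_x$ consists of all such laws with $X_0=x$ and $B$ a continuous martingale.

Waiting yields a flow $f$, exercise yields $g$, and exit yields a continuous reward $\varphi\ge g$. The discount rate is $\rho\ge0$. We assume that $\mu,\sigma,f$ are Lipschitz on $\overline D$, that $\sigma$ is invertible there, and that $g\in C^{2,1}(\overline D)$. The problem is

$$\sup_\tau\inf_{\mathbb P\in\mathcal P_x}\mathbb E^{\mathbb P}\Big[\int_0^{\tau\wedge\zeta}e^{-\rho t}f(X_t)\,dt+e^{-\rho\tau}g(X_\tau)1_{\tau<\zeta}+e^{-\rho\zeta}\varphi(X_\zeta)1_{\tau\ge\zeta}\Big].\tag{1}$$

### 3.1 Hamilton–Jacobi–Bellman equation

Write $A:M=\operatorname{tr}(AM)$ and

$$\mathcal G_\gamma v=\tfrac12\sigma\gamma\sigma^T:D^2v+\mu\cdot\nabla v-\rho v+f,\qquad \mathcal Gv=\min_{\gamma\in\Theta}\mathcal G_\gamma v.$$

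The equation associated with (1) is

$$\max\{g-V,\ \mathcal GV\}=0.\tag{2}$$

A solution is a function that belongs to $W^{2,p}_{\rm loc}$ for every finite $p$ and satisfies the equation almost everywhere.

**Proposition 1.** *If $V\in C(\overline D)$ solves (2) in $D$ and equals $\varphi$ on $\partial D$, then $V$ is the value of (1). It is optimal to stop on first reaching $\{V=g\}$.*

We call $\{V=g\}$ the exercise region and $D\cap\partial\{V>g\}$ the exercise boundary.

### 3.2 The exercise boundary

In this subsection, $\Theta$ has a **least element** $\underline\gamma$: the matrix $\gamma-\underline\gamma$ is positive semidefinite for every $\gamma\in\Theta$. One example is a set of diagonal matrices whose entries range over intervals. Another is $\{\underline\sigma^2\mathrm{Id}\le\gamma\le\overline\sigma^2\mathrm{Id}\}$, which gives Pucci's minimal operator.

We begin with entire solutions. Set $\mathcal F(M)=\frac12\min_{\gamma\in\Theta}\gamma:M$ and $LU=\frac12\underline\gamma:D^2U$. The matrix $H$ below plays the role of the Hessian of the payoff.

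**Theorem 1.** *Let $c>0$, and let $H$ satisfy $\mathcal F(H)=\frac12\underline\gamma:H$, as holds whenever $H\ge0$. Suppose that $U$ vanishes somewhere and solves*

$$\max\{-U,\ \mathcal F(H+D^2U)-\mathcal F(H)-c\}=0\quad\text{in }\mathbb R^n.\tag{3}$$

*Then $U$ is convex and $LU=c\,1_{\{U>0\}}$ almost everywhere.*

The classification of Eberle, Figalli and Weiss therefore applies. If $U\not\equiv0$ and $\{U=0\}$ has nonempty interior, this set is a half-space, an ellipsoid, a paraboloid, or a cylinder over an ellipsoid or paraboloid.

A *blow-up* at a point $x_0$ of the exercise boundary is a locally uniform limit of $r^{-2}(V-g)(x_0+r\,\cdot)$ along a sequence $r\to0$.

**Theorem 2.** *Let $V$ solve (2), and let $x_0$ be a point of the exercise boundary with $\mathcal Gg(x_0)<0$. Assume that $\mathcal Gg=\mathcal G_{\underline\gamma}g$ near $x_0$, as holds whenever $g$ is convex near $x_0$.*

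1. *As $x\to x_0$ in $\{V>g\}$,*
$$\mathcal G_{\underline\gamma}V(x)\to0,\qquad \liminf\lambda_{\min}\big(D^2(V-g)(x)\big)\ge0 .$$
2. *Exactly one of the following holds.*
   - *Near $x_0$, the exercise region is the subgraph of a $C^1$ function in suitable coordinates.*
   - *The exercise region has density zero at $x_0$, and every blow-up there is a nonnegative quadratic form.*

Since $\mathcal GV=0$ in the continuation region, the first conclusion says that the least covariance becomes a worst case as exercise approaches. No convexity is required of $V$, $f$ or $\varphi$.

## 4 Application: uncorrelated assets

Let $\Theta$ consist of the diagonal matrices with entries in $[\underline\sigma^2,\overline\sigma^2]$, where $0<\underline\sigma<\overline\sigma$. Each asset then has its own ambiguous volatility.

### 4.1 Convex payoffs

If $\sigma(x)$ is diagonal, the condition $\mathcal Gg=\mathcal G_{\underline\gamma}g$ reduces to $\partial_{ii}g\ge0$ for every $i$. Theorem 2 therefore needs only local convexity in each asset separately. This includes geometric dynamics in the positive orthant and linear investment payoffs, with any Lipschitz flow and any admissible exit reward.

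### 4.2 Risk aversion

Now take $\mu=0$, $\sigma=\mathrm{Id}$, $\rho=0$, a constant flow $f$, and $g(x)=-|x|^2$. Equation (2) becomes

$$\max\Big\{-|x|^2-V,\ \ f+\frac12\sum_{i=1}^n\min_{t\in[\underline\sigma^2,\overline\sigma^2]}t\,\partial_{ii}V\Big\}=0.\tag{4}$$

**Theorem 3.** *Suppose that $\underline\sigma/\overline\sigma$ is below a certain absolute constant. For every sufficiently large $n$, depending on this ratio, there are a constant $f>0$ with $\mathcal Gg<0$ and a solution $V$ of (4) in $\mathbb R^n$ with the following properties.*

1. *$V$ is even and homogeneous of degree two.*
2. *The exercise region and the continuation region are both cones with nonempty interior.*
3. *The continuation region contains three open cones on each of which the worst-case covariance is unique and constant. These three covariances differ from one another and from $\underline\gamma$.*

By Proposition 1, $V$ is the value of (1) on any ball, with its own boundary values as exit reward.

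Both conclusions of Theorem 2 fail at the origin. In particular, the exercise region has density strictly between zero and one there, yet its boundary is not a $C^1$ hypersurface. Indeed, a conical $C^1$ boundary would be a hyperplane. By evenness its two sides would belong to the same region, contradicting property 2.

### 4.3 Discussion

The premium $V-g$ in Theorem 3 is close to a multiple of $(\min\{P_1,P_2,P_3\})^+$, for three quadratic forms in a smaller number of factors. Each form has its own worst-case covariance. With many assets, the law of large numbers keeps the state for a long time in the region where the current form is smallest.

The state can leave that region in two ways: it can enter another regime, or it can reach the exercise region. Both events are exponentially rare. The first lowers the value relative to the quadratic form, and the second raises it. A homogeneous solution exists when these effects cancel against every quadratic harmonic. Appendix B finds matrices for which they cancel at leading order, and Appendix C makes the cancellation exact.

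## 5 Conclusion

When a least covariance exists, local convexity of the payoff restores the classical description of nondegenerate exercise points. Under quadratic loss that description can fail, even for identical uncorrelated assets.

The construction gives no explicit threshold for the dimension or the volatility ratio. We also do not claim that the corner survives a change in the exit reward. Whether Pucci's minimal operator admits such corners for nonconvex payoffs is not decided here.

## A Elliptic estimates

We use the standard theory of uniformly elliptic Bellman equations: comparison, the strong maximum principle, Harnack's inequality, and interior $W^{2,p}$ and $C^{2,\alpha}$ estimates. See Caffarelli and Cabré (1995) and Crandall, Ishii and Lions (1992).

We also use two results of Caffarelli (1998). Let $L$ be a constant-coefficient elliptic operator without lower-order terms. Suppose that $U\ge0$ has bounded Hessian on $\mathbb R^n$, vanishes somewhere, and solves $LU=c1_{\{U>0\}}$ with $c>0$.

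- **(C1)** $U$ is convex.
- **(C2)** At a free boundary point where $\{U=0\}$ has positive density, every blow-up is a positive multiple of $((x\cdot e)^+)^2$ for a unit vector $e$.

Theorem 3 needs an estimate with polynomial dependence on the dimension, which Bernstein's method provides. Second derivatives are measured in operator norm.

**Lemma 1.** *Let $\mathsf F(M)=\min_\alpha(a_\alpha:M+b_\alpha)$ be a finite minimum, with $\mathsf F(0)=0$ and $\Lambda^{-1}\mathrm{Id}\le a_\alpha\le\Lambda\mathrm{Id}$. Let $K\ge0$ and $\phi$ be smooth on $\overline B_R\subset\mathbb R^n$, where $n\ge2$ and $\|K\|_{C^2}\le\Lambda n$. If $w\in C(\overline B_R)$ solves $\mathsf F(D^2w)=Kw+\phi$, then on $B_{R/4}$*

$$|\nabla w|+\|D^2w\|\le n^{C}\big(\|w\|_\infty+\|\phi\|_{C^2}\big),\qquad C=C(\Lambda,R).$$

*Proof.* Mollify $\mathsf F$, subtract its value at zero, and solve the Dirichlet problem with boundary values $w$. By stability, it suffices to treat smooth concave $\mathsf F$ and smooth $w$.

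Put $m=\|w\|_\infty+\|\phi\|_{C^2}$, $h=Kw+\phi$ and $\mathsf L=D\mathsf F(D^2w):D^2$. For a unit vector $e$, concavity gives

$$\mathsf Lw\le h,\qquad \mathsf Lw_e=h_e,\qquad \mathsf Lw_{ee}\ge h_{ee}.$$

Let $\chi$ be a radial cutoff. Since $K\ge0$, the Cauchy–Schwarz inequality yields

$$\mathsf L\big(\chi^2w_e^2+\beta(m-w)^2\big)\ge(2\beta/\Lambda-Cn)w_e^2-\beta n^Cm^2 .$$

Take $\beta$ to be a large multiple of $n$. Evaluating at a maximum gives $|w_e|\le n^Cm$ on $B_{R/2}$.

Next take $\chi$ supported in $B_{R/2}$. Where $w_{ee}>0$, the same calculation gives

$$\mathsf L\big(\chi^2(w_{ee}^+)^2+\beta w_e^2\big)\ge(2\beta/\Lambda-Cn)w_{ee}^2-\beta n^Cm^2.$$

Thus $w_{ee}\le n^Cm$ on $B_{R/4}$. The lower bound follows from $D\mathsf F(0):D^2w\ge h$. ∎

## B Three quadratic forms

We identify a symmetric $3\times3$ matrix $P$ with the quadratic form $P(\beta)=\beta^TP\beta$. A matrix is *mirror-invariant* if exchanging indices 2 and 3 leaves it unchanged. For a mirror-invariant object, a subscript $i$ denotes its image under the exchange of indices 1 and $i$. Thus $P_1=P$.

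For a positive definite matrix $A$, set

$$\mathcal S=\{S\ge0:\ A^{-1}:S=3\},\qquad I(S)=-\log\det(A^{-1}S).$$

On $\mathcal S$, the function $I$ is uniformly convex and has its minimum $0$ at $A$.

**Lemma 2.** *For every sufficiently small $\varepsilon>0$, there are $\tau>0$ and the following objects, depending smoothly on $p=(p_0,p_1,p_2)\in[-\tau,\tau]^3$.*

1. *Mirror-invariant matrices $A>0$ and $P$, with $0<A:P<42$, and positive definite $\Sigma^0,\Sigma^2,\Sigma^3\in\mathcal S$. The matrices $\Sigma^2$ and $\Sigma^3$ are mirror images. The matrices $\ell_j=(\Sigma^j)^{-1}-A^{-1}$, for $j=0,2,3$, are positive multiples of $P_1$, $P_2-P_1$ and $P_3-P_1$ respectively. They are nonzero and distinct.*
2. *A basis $Y^0,Y^1,Y^2$ of the mirror-invariant matrices $Y$ with $A:Y=0$, such that*
$$I(\Sigma^0)-I(\Sigma^2)=p_0,\qquad Y^0:\Sigma^2=1,\qquad 1\le Y^0:\Sigma^0\le3,$$
$$Y^i:\Sigma^2=0,\qquad Y^i:\Sigma^0=p_i\qquad(i=1,2).$$
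3. *Vectors $\beta_1,\dots,\beta_{54}\in\mathbb R^3$, forming a family invariant under permutations of coordinates. Exactly 21 satisfy $P(\beta_l)<2$, and the other 33 satisfy $P(\beta_l)>2$. With $t_l=1$ for the former and $t_l=\varepsilon$ for the latter,*
$$\sum_l t_l\beta_l\beta_l^T=A .$$

*Proof.* **The matrices.** Use the coordinates

$$m=\frac{x_2+x_3}2,\qquad d=\frac{x_2-x_3}2,\qquad y=x_1-m.$$

The matrices $A$ and $\Sigma^j$ transform as covariances, and $P$ as a quadratic form. For $a$ large and $(b,W)$ near $(4/3,2)$, put

$$B=\begin{pmatrix}a&4b\\4b&b\end{pmatrix},\qquad J=\begin{pmatrix}a&a/4\\a/4&b\end{pmatrix},\qquad \bar A=B-\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Let $A=\bar A\oplus1$ in the coordinates $(y,m,d)$.

Let $E$ be the matrix of the map $(y,m,d)\mapsto(y-d,m-d)$, so that $EAE^T=B$. Define

$$\Sigma^2=A-AE^TJ^{-1}EA,$$

and let $\Sigma^3$ be its mirror image. The matrix $J^{-1}B$ has trace $0$ and determinant $-16b/a$. Hence $\Sigma^2\in\mathcal S$ is positive definite and $\det(A^{-1}\Sigma^2)=1-16b/a$. Woodbury's identity gives $\ell_2=E^T(J-B)^{-1}E$. This is a positive multiple of $(y-d)(m-d)=(x_1-x_2)x_3$.

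Set

$$X^0=\tfrac12(\Sigma^2+\Sigma^3)-A=-A(J^{-1}\oplus\omega)A,\qquad \omega=-\frac{8(a+2b)}{a(a-16b)},$$

where $\omega$ is the sum of the entries of $J^{-1}$. Define $\Sigma^0=A+WX^0$ and $P=(a/W)\ell_0$. Then

$$P=a\Big[(J-W\bar A)^{-1}\oplus\frac{\omega}{1-W\omega}\Big],\tag{5}$$

$$\det(A^{-1}\Sigma^0)=(1-W\omega)\Big(1+W\omega+W^2\frac{\det\bar A}{\det J}\Big).$$

The eigenvalues of $J^{-1}\bar A$ tend to zero as $a\to\infty$, so $\Sigma^0$ is positive definite. Also, (5) tends to $8ym+16(W-1)m^2-8d^2$.

Consider the two equations

$$a\big[\det(A^{-1}\Sigma^0)-\det(A^{-1}\Sigma^2)\big]=0,\qquad P(e_2)-P(e_1)=0,\tag{6}$$

where $e_i$ are the original coordinate vectors. Their left sides are smooth in $(1/a,b,W)$ up to $1/a=0$. There they equal $16b-16W^2(b-1)$ and $4(W-2)$, which have a nondegenerate common zero at $(4/3,2)$.

The implicit function theorem gives a nondegenerate solution of (6) for every large $a$. Along these solutions, (5) gives

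$$P\to4x_1x_2+4x_1x_3+8x_2x_3,\qquad aP(e_1)\to-32/3.\tag{7}$$

The three diagonal entries of $P$ agree by (6). It follows that $P_2-P_1$ is a multiple of $(x_1-x_2)x_3$, with coefficient tending to $4$.

In the original coordinates,

$$A=\begin{pmatrix}a+9b-4&5b-2&5b-2\\5b-2&b&b-2\\5b-2&b-2&b\end{pmatrix}.$$

Thus $A:P\to64/3$, which proves part 1 at $p=0$.

**The vectors.** Let $\xi_1=(-1,2,2)/\sqrt6$ and $A'=A-\xi_2\xi_2^T-\xi_3\xi_3^T$. Choose $v_1=(\alpha,\alpha',\alpha')$, with $\alpha>\alpha'>0$, so that

$$\alpha^2-\alpha'^2=A'_{11}-A'_{22},\qquad \alpha'(\alpha-\alpha')=A'_{12}-A'_{23}.$$

Then $\Gamma=A'-v_1v_1^T$ is invariant under all permutations. As $a\to\infty$, we have $\alpha^2/a\to1$, $\alpha\alpha'\to13/3$ and $\Gamma\to\frac12\mathrm{Id}$. Put

$$\Gamma_\varepsilon=\Gamma-\frac{\varepsilon}{1-\varepsilon}\sum_{i=1}^3(v_iv_i^T+\xi_i\xi_i^T).$$

For each $i=1,2,3$, take the vectors in the table. Their limiting values follow from (7), on letting first $\varepsilon\to0$ and then $a\to\infty$.

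| Vector | Copies | Limit of $P_i$ | Limit of $P_j$, $j\ne i$ |
|---|---|---|---|
| $v_i/(4\sqrt{1-\varepsilon})$ | 16 | $3/2$ | $31/12$ |
| $\xi_i/\sqrt{1-\varepsilon}$ | 1 | $8/3$ | $-4/3$ |
| $\Gamma_\varepsilon^{1/2}e_i$ | 1 | $0$ | $0$ |

Fix $a$ large, and let $\varepsilon$ be small. The counts in part 3 follow from the table, and

$$\sum_lt_l\beta_l\beta_l^T=\Gamma+v_1v_1^T+\xi_2\xi_2^T+\xi_3\xi_3^T=A.$$

**The parameters.** Complete $X^0$, smoothly in $b$, to a basis $X^0,X^1,X^2$ of the mirror-invariant matrices $X$ with $A^{-1}:X=0$. Let $Y^0,Y^1,Y^2$ be the dual basis satisfying $A:Y^i=0$.

Replace $\Sigma^0$ by $A+WX^0+p_1X^1+p_2X^2$, keeping $P=(a/W)\ell_0$. By nondegeneracy of (6), we can solve

$$I(\Sigma^0)-I(\Sigma^2)=p_0,\qquad P(e_1)=P(e_2)$$

for $(b,W)$ when $p$ is small. This proves part 2. The strict inequalities in parts 1 and 3 persist. ∎

## C Proofs

### C.1 Proposition 1

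Exit times have bounded expectation by uniform ellipticity. Apply the Itô–Krylov formula (Krylov, 1980), with localization, to

$$e^{-\rho t}V(X_t)+\int_0^te^{-\rho s}f(X_s)\,ds.$$

Under every prior, this process is a submartingale until $X$ reaches $\{V=g\}\cup\partial D$. Stopping there guarantees at least $V(x)$.

Conversely, choose a Borel minimizer $\gamma(x)$ in $\mathcal GV$. The corresponding uniformly elliptic diffusion has a weak solution, by Krylov's existence theorem. Under its law the process is a supermartingale until $\zeta$. Since $V\ge g$, no stopping time earns more than $V(x)$. ∎

### C.2 Theorem 1

Write $\mathcal H(M)=\mathcal F(H+M)-\mathcal F(H)$. The assumptions give

$$\mathcal H(M)\le\tfrac12\underline\gamma:M,\quad\text{with equality if }M\ge0.\tag{8}$$

We may assume $U\not\equiv0$. Since $U\ge0$ and $|\mathcal H(D^2U)|\le c$, Harnack's inequality gives $U\le C\operatorname{dist}(\cdot,\{U=0\})^2$. Rescaled interior estimates then bound $D^2U$ on $\mathbb R^n$. Hence

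$$m=\sup_{\{U>0\}}LU$$

is finite, and $m\ge c$ by (8). We prove that $m=c$.

Choose $x_j\in\{U>0\}$ with $LU(x_j)\to m$. Let $y_j$ be a nearest zero of $U$, and put $r_j=|x_j-y_j|$. Along a subsequence, $(x_j-y_j)/r_j\to e$ and $r_j^{-2}U(y_j+r_j\,\cdot)\to U_*$ in $C^1_{\rm loc}$. The convergence is locally $C^2$ in $\{U_*>0\}\cup B_1(e)$. On the component $\Omega$ of this set that contains $e$,

$$\mathcal H(D^2U_*)=c,\qquad LU_*\le m,\qquad LU_*(e)=m.$$

Use coordinates in which $L$ is the Laplacian, and let $U_*^r$ be the average of $U_*$ over spheres of radius $r$. Concavity gives $\mathcal H(D^2U_*^r)\ge c$ locally in $\Omega$. Thus $(U_*^r-U_*)/r^2$ is a subsolution of a Pucci maximal equation. So is its locally uniform limit, which is a positive multiple of $LU_*$. The strong maximum principle yields $LU_*=m$ throughout $\Omega$.

On $\partial\Omega$, both $U_*$ and $\nabla U_*$ vanish. Hence $\widehat U=U_*1_\Omega$ has bounded Hessian and vanishes at the origin. Its zeros in $\Omega$ form a null set because $m>0$. Therefore $L\widehat U=m1_{\{\widehat U>0\}}$, and $\widehat U$ is convex by (C1).

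Equality in (8) now gives $m=c$. It follows that $LU=c1_{\{U>0\}}$, and (C1) shows that $U$ is convex. ∎

### C.3 Theorem 2

Put $u=V-g$ and $\mathcal F(x,M)=\frac12\min_\gamma\sigma\gamma\sigma^T:M$. Almost everywhere,

$$\mathcal F(x,D^2g+D^2u)-\mathcal F(x,D^2g)=c(x)1_{\{u>0\}},\qquad c=-\mathcal Gg-\mu\cdot\nabla u+\rho u.$$

The function $c$ is Hölder continuous, and $c_0=c(x_0)>0$. Harnack's inequality and interior estimates again show that $u\in C^{1,1}$ near $x_0$.

Let $L_x=\frac12\sigma\underline\gamma\sigma^T:D^2$. The assumption on $g$ gives $L_xu\ge c(x)$ in $\{u>0\}$. Comparison with a quadratic then gives $\sup_{B_r(y)}u\ge c'r^2$, for small $r$ and free boundary points $y$ near $x_0$.

Consider rescalings $r_j^{-2}u(y_j+r_j\,\cdot)$, where $y_j\to x_0$ are free boundary points and $r_j\to0$. Every limit solves (3), with covariance set $\sigma(x_0)\Theta\sigma(x_0)^T$, matrix $H=D^2g(x_0)$ and constant $c_0$. By Theorem 1, it is a convex solution of the linear obstacle problem.

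**Part 1.** Let $x_j\to x_0$ in $\{u>0\}$. Rescale at a nearest zero $y_j$, with $r_j=|x_j-y_j|$. The convergence is $C^2$ near the limit of $(x_j-y_j)/r_j$. Convexity of the limit gives $\liminf\lambda_{\min}(D^2u(x_j))\ge0$.

Since $\gamma\ge\underline\gamma$ and $\mathcal G_\gamma g\ge\mathcal G_{\underline\gamma}g$, we obtain $\mathcal G_\gamma V\ge\mathcal G_{\underline\gamma}V-o(1)$ uniformly in $\gamma$. Together with $\mathcal GV=0$, this proves part 1. It also shows that

$$\tfrac12\sigma\gamma\sigma^T:D^2u\ge c_0/2\qquad(\gamma\in\Theta)\tag{9}$$

in $\{u>0\}$ near $x_0$.

**Part 2.** Suppose first that every blow-up has a null zero set. Each then solves $L_{x_0}U=c_0$ and has bounded Hessian, so it is a quadratic form. Locally uniform convergence shows that $\{u=0\}$ has density zero.

Otherwise, some blow-up has a convex zero set with nonempty interior. The origin is on its boundary by the lower growth bound. By (C2) and a diagonal argument, some rescalings $v=r^{-2}u(x_0+r\,\cdot)$ converge in $C^1_{\rm loc}$ to a positive multiple of $((x\cdot e_0)^+)^2$.

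Fix $\epsilon\in(0,1)$. Uniformly over unit vectors $e$ with $e\cdot e_0\ge\epsilon$, we have $\epsilon^{-1}\partial_ev-v\ge-o(1)$ in $\overline B_1$. We claim that this expression is nonnegative in $B_{1/2}$ when $r$ is small.

If it is negative at $z\in B_{1/2}$, consider

$$\Phi_h(x)=\frac{v(x)-v(x-he)}{\epsilon h}-v(x)+\kappa|x-z|^2,$$

where $\kappa>0$ is small and independent of $r$. For small $h$, the minimum of $\Phi_h$ over $\overline B_1$ is interior and stays below a negative constant.

Now $\Phi_h(x)\ge0$ if $v(x-he)=0$, and $\Phi_h(x)\ge-Ch/\epsilon$ if $v(x)=0$. Thus both values of $v$ are positive at the minimum.

Let $\mathsf L$ be the second-order part of a generator that attains $\mathcal GV$ at $x_0+rx$. The equations at the two points, the Lipschitz assumptions and the $C^{1,1}$ bound give

$$\mathsf L\big(v-v(\cdot-he)\big)(x)\le Crh.$$

By (9), $\mathsf L\Phi_h(x)\le Cr/\epsilon-c_0/2+C\kappa<0$. This is impossible at a minimum, and the claim follows.

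Consequently, $v$ is nondecreasing in all these directions. The exercise region is locally a Lipschitz subgraph, with Lipschitz constant tending to zero with $\epsilon$. It has positive density at every nearby boundary point, so the same argument applies at each such point and for every $\epsilon$. The graph is therefore $C^1$. ∎

### C.4 Theorem 3

Rescaling $f$, we may take $\overline\sigma=1$ and $\underline\sigma^2=\varepsilon$. We use the objects of Lemma 2.

We will choose a small $\delta>0$, then a much smaller $\eta>0$, and finally a large integer $k$. Unless indicated, positive constants $c,C$ are independent of $k,p,\delta,\eta$.

**Step 1: the factor equation.** For $x\in\mathbb R^{k\times3}$, put $S=x^Tx$. A symmetric $3\times3$ matrix $Q$ also denotes the function $Q(x)=Q:S$. Let $\partial_{\alpha l}$ differentiate row $\alpha$ of $x$ in direction $\beta_l$. Define

$$F[u]=f_0+\frac1k\sum_{\alpha=1}^k\sum_{l=1}^{54}\min_{t\in[\varepsilon,1]}t\big(\tfrac12\partial_{\alpha l}^2u-2\big),\qquad f_0=42+66\varepsilon-A:P.$$

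Then $f_0>0$ and $F[0]=f_0-108<0$. We seek a solution, homogeneous of degree two, of

$$\max\{-u,F[u]\}=0.\tag{10}$$

The operator $F$ is a finite minimum of affine functions of $D^2u$, with coefficient matrices between $(c/k)\mathrm{Id}$ and $(C/k)\mathrm{Id}$. We also write it as $F(D^2u)$.

Let $\mathcal L_i=\frac1{2k}\sum_\alpha A_i:D^2_\alpha$, where $D^2_\alpha$ is the Hessian in row $\alpha$. Write $\mathcal L=\mathcal L_1$. Lemma 2(3) gives

$$F[u]\le\mathcal L_i(u-P_i),\quad\text{with equality if }\|D^2(u-P_i)\|\le c.\tag{11}$$

For a smooth function of $S$, direct differentiation gives

$$\mathcal L[\phi(S)]=A:\nabla\phi+\frac2k\sum_{i,j,m,m'}A_{ij}S_{mm'}\,\phi_{im,jm'}.\tag{12}$$

Put $\nu=\frac13A^{-1}:S$ and $\mathbb S=\{\nu=1\}$. In the coordinates $z=xA^{-1/2}$, the set $\mathbb S$ is a sphere and $\mathcal L=\Delta_z/(2k)$. Integrals and norms on $\mathbb S$ refer to its uniform probability measure.

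By the Wishart formula (Muirhead, 1982), the induced law of $S\in\mathcal S$ has density proportional to $e^{-(k-4)I(S)/2}$. The normalizing integral lies between $k^{-C}$ and $C$. Hence the density is at least $ce^{-kI/2}$. For bounded $t$, the set $\{I\ge t\}$ has measure at most $k^Ce^{-kt/2}$.

Write $r_j=I(\Sigma^j)>0$ and $r=\min(r_0,r_2)$. Uniform convexity of $I$ gives

$$I(S)\ge r_j-\ell_j:S+c|S-\Sigma^j|^2\qquad(S\in\mathcal S).\tag{13}$$

We have $\ell_j:\Sigma^j=0$ and $\ell_j:A\ge c$. After decreasing $\tau$, (13) also gives $\ell_j:\Sigma^i\ge c$ for distinct $i,j\in\{0,2,3\}$.

Let $d(x)=|S/\nu-A|$. Fix $\varrho>0$ so small that all $\ell_j\ge c\nu$ on $\{d\le4\varrho\}$. We call $\{d\le2\varrho\}$ the *core*.

Choose a smooth function $K$ such that $\nu K$ depends only on $d$, takes values in $[0,2]$, equals $2$ for $d\le\varrho$, and vanishes outside the core. Set $Z=\nu(d^2+\varrho^2/2)$. By (12), $\mathcal LZ=\varrho^2/2-d^2+O(1/k)$. Therefore

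$$KZ-\mathcal LZ\ge\varrho^2/4.\tag{14}$$

We first solve the modified equation

$$\max\Big\{-u,\ F[u]-\sum_{i=1}^3K_i(u-P_i-q_i)\Big\}=0,\tag{15}$$

where $q$ is a small mirror-invariant function of degree two, to be chosen. We then show that the added terms vanish.

**Step 2: barriers.** Let $N=\theta k$ and $s=e^{-c_1k}$, where $\theta>0$ is small and $0<c_1\le\theta^2/2$. Define

$$u^-=-\frac{|x|^2}N\log\sum_{j=1}^3e^{-N(P_j-sZ_j)/|x|^2},\qquad u_i^+=\frac{|x|^2}N\log\big(1+e^{N(P_i+sZ_i)/|x|^2}\big).$$

We claim that, if $|q|\le s^2\nu$ on the core, then $u^-$ is a subsolution of (15) and each $u_i^+$ is a supersolution.

Consider $\Phi=N^{-1}|x|^2\log\sum_je^{Ng_j/|x|^2}$, for at most three functions $g_j$ of degree two with $|\nabla g_j|\le C|x|$. Let $\pi_j$ be the normalized exponential weights, and let $\mathcal E=-\sum_j\pi_j\log\pi_j$. Then

$$D^2\Phi=\sum_j\pi_jD^2g_j+E,\qquad E=\frac{2\mathcal E}N\mathrm{Id}+\frac N{|x|^2}\operatorname{Cov}_\pi\Big(\nabla g_j-\frac{2g_jx}{|x|^2}\Big)\ge0.$$

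For every $i$, Gibbs' inequality gives $\mathcal E\le\theta N(1-\pi_i)+2e^{-\theta N}$. Hence

$$k^{-1}\operatorname{tr}E\le C\theta(1-\pi_i)+Cs^2.\tag{16}$$

Apply this to $u_i^+$, and let $\pi$ be the weight of $P_i+sZ_i$. For small $\theta$, (11) gives

$$F[u_i^+]\le-(1-\pi)A:P+\pi s\mathcal L_iZ_i+C\theta(1-\pi)+Cs^2\le s\mathcal L_iZ_i+Cs^2.$$

We have $u_i^+\ge P_i+sZ_i$ everywhere. On each other core $j$, we have $u_i^+\ge P_i\ge P_j+q_j$. By (14), the second entry in (15) is at most $-s\varrho^2/4+Cs^2<0$. Since $u_i^+\ge0$, it is a supersolution.

For $u^-$, consider the concave function $\pi\mapsto F[\sum_j\pi_jP_j]$ on the simplex. It does not depend on $k$. Near vertex $i$, it equals $\sum_j\pi_jA_i:(P_j-P_i)$. Concavity therefore bounds it below by $c(1-\max_j\pi_j)$ on the whole simplex.

If $\pi_i$ is the largest weight, it follows that

$$F\Big(\sum_j\pi_jD^2(P_j-sZ_j)\Big)\ge c(1-\pi_i)-s\mathcal L_iZ_i.$$

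Near the vertex this uses equality in (11), and elsewhere it uses $s\to0$. By (16), $F[u^-]\ge-s\mathcal L_iZ_i-Cs^2$ for small $\theta$. Since $u^-\le P_j-sZ_j$ for every $j$, (14) proves the subsolution inequality.

We record two consequences of $u^-\le u\le\min_iu_i^+$. On $\{\frac12\le\nu\le2\}$, we have $u\ge\min_jP_j-o(1)$. On the same set, for each fixed $t>0$,

$$\begin{aligned}u&\ge P_1-e^{-c(t)k}&&\text{where }\ell_2,\ell_3\ge t,\\ u&\le P_i^++e^{-c(t)k}&&\text{where }|P_i|\ge t.\end{aligned}\tag{17}$$

**Step 3: a linear estimate.** Identify functions on $\mathbb S$ with their extensions of degree two. On spherical harmonics of degree $l$, the operator $\mathcal L$ has eigenvalue

$$\lambda_l=-\frac{(l-2)(l+3k)}{6k}.$$

Let $\Pi_l$ be the corresponding projection, whose kernel is bounded by $(3k)^l$. Define $G=\sum_{l\ne2}\lambda_l^{-1}\Pi_l$. With $T=6\log(3k)$,

$$G=-\int_0^Te^{t\mathcal L}\,dt+T\Pi_2+\sum_{l\ne2}\frac{e^{T\lambda_l}}{\lambda_l}\Pi_l.\tag{18}$$

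Since $\lambda_l\le-(l-2)/2$ for $l\ge3$, the last two terms have kernels bounded by $k^C$. Also, $e^{t(\mathcal L-1)}$ is a symmetric Markov semigroup. Thus

$$\|Gh\|_1+\|\Pi_2h\|_\infty\le k^C\|h\|_1.\tag{19}$$

Suppose that $|h|\le1$ and that $h$ is supported in $\{\min_j\ell_j\le2\eta\}$. By (13),

$$\|h\|_1\le k^Ce^{-k(r/2-\eta)}.\tag{20}$$

The generator of the Markov semigroup is $\mathcal L$ applied to extensions of degree zero. For small $\theta$, (12) gives on $\mathbb S$

$$\mathcal Le^{Nd^2}\le(-2Nd^2+C\theta Nd^2+C\theta)e^{Nd^2}\le Ce^{Nd^2}.$$

Since $h$ vanishes on $\{d\le4\varrho\}$, it follows that $e^{t(\mathcal L-1)}|h|\le e^{Ct-7N\varrho^2}$ on $\{d\le3\varrho\}$. By (18) and (20), $|Gh|\le e^{-ck}$ there.

We now fix $\theta$. We then fix $c_1$ so that this last bound is at most $s^2$.

**Step 4: a fixed point.** Let $\mathcal X$ be the space of $C^1$ functions of degree two that are invariant under signed permutations of rows and permutations of columns. Give it the $C^1$ norm on the Euclidean unit sphere.

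Let $\chi$ be a product of three smooth cutoffs, one in each $\ell_j/\nu$. Each vanishes below $\eta$ and equals one above $2\eta$.

Given $(v,p)\in\mathcal X\times[-\tau,\tau]^3$, put $w=v-P_1$. The expression $\mathcal L(\chi w)-\chi\mathcal Lw$ involves only $w$ and $\nabla w$. Let $h$ be its truncation to $[-1,1]$, and set $q=Gh$. Step 3 shows that the barriers apply to this $q$.

Let $\tilde v$ be the truncation of $v$ to $[u^-,\min_iu_i^+]$. For a large constant $\Lambda$, let $u$ be the solution of degree two of

$$\max\Big\{-u,\ F[u]-\frac{\Lambda(u-\tilde v)}{|x|^2}-\sum_iK_i(\tilde v-P_i-q_i)\Big\}=0.$$

On the unit sphere this is a uniformly elliptic Bellman obstacle problem with strictly negative zero-order coefficients. Penalization and comparison give a unique solution. It belongs to $\mathcal X$, depends continuously on $(v,p)$, and has second derivatives bounded in every Lebesgue space with finite exponent. These bounds are independent of $(v,p)$.

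Take $\Lambda\ge|x|^2\sum_iK_i$. The second entry is then nondecreasing in $\tilde v$, so comparison gives $u^-\le u\le\min_iu_i^+$.

Define $p'$ by truncating each coordinate of

$$\Big(p_0-\int hY^0,\quad p_1+\int hY^1,\quad p_2+\int hY^2\Big)\tag{21}$$

to $[-\tau,\tau]$. The map $(v,p)\mapsto(u,p')$ is continuous and has relatively compact image. Schauder's theorem gives a fixed point, which we use from now on. At this point $u=v=\tilde v$, so $u$ solves (15).

Around each point of $\mathbb S\cap\operatorname{supp}\chi$ there is a ball, of radius depending on $\eta$ but not on $k$, on which

$$u>0,\qquad K_2=K_3=0,\qquad |w|\le e^{-c(\eta)k}.$$

This follows from (17). Near the core, $\mathcal Lq=-\Pi_2h/\nu$. Lemma 1 and Step 3 therefore show that $Kq$ is exponentially small in $C^2$.

Apply Lemma 1 again, now to $kF[P_1+w]=kK(w-q)$. It shows that $\nabla w$ and $D^2w$ tend uniformly to zero on $\mathbb S\cap\operatorname{supp}\chi$. Hence the truncation defining $h$ is inactive, and (11) gives

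$$\mathcal Lw=K(w-q)\quad\text{on }\operatorname{supp}\chi.\tag{22}$$

Consequently, $(\mathcal L-K)(\chi w-q)=\Pi_2h$ on $\mathbb S$. Comparison with multiples of $Z$, using (14), yields

$$\|\chi w-q\|_\infty\le C\|\Pi_2h\|_\infty.\tag{23}$$

Together with (19) and (20), this gives

$$\|\chi w\|_1\le k^Ce^{-k(r/2-\eta)}.\tag{24}$$

By (23), the added terms in (15) vanish if $\Pi_2h=0$. The next three steps prove this equality.

**Step 5: signs near the exit points.** There is $\delta_0>0$, independent of $\eta$, with the following property. If $x\in\mathbb S$ satisfies $|S-\Sigma^j|\le\delta_0$ and $\eta\le\ell_j(x)\le\delta_0$, then

$$w(x)\ge e^{-Ck\ell_0(x)}\quad(j=0),\qquad w(x)\le-e^{-Ck\ell_j(x)}\quad(j=2,3).\tag{25}$$

To prove it, use the coordinates $z=xA^{-1/2}$ and put $t=\ell_j(x)$. The Hessian of $\ell_j$ is bounded. Its gradient at $z$ has length at least $c$, because $\Sigma^j$ is positive definite.

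Choose $C_0$ large, then $R$ small, and then $\delta_0$ small. Set

$$y=z-(R+C_0t)\frac{\nabla\ell_j(z)}{|\nabla\ell_j(z)|}.$$

Taylor's formula gives $\ell_j\le-t$ on $B_R(y)$. On $B_{2R}(y)$, the other two forms $\ell_i$ are at least $c$, and all the $K_i$ vanish.

On the annulus $B_{2R}(y)\setminus B_R(y)$, define

$$\Psi(z')=k^{-3}\Big[\Big(\frac R{|z'-y|}\Big)^{3k-2}-2^{2-3k}\Big]-e^{-ck},$$

with $c$ small enough for the errors in (17). This function is harmonic and $\|D^2\Psi\|\le C/k$. Thus $F[P_1+\Psi]=0$ by (11).

Suppose $j=0$. On the inner sphere, $w\ge-P_1\ge c\eta\ge\Psi$. On the outer sphere, $w\ge\Psi$ by (17). Since $F[u]\le0$, comparison gives $w\ge\Psi$ in the annulus.

Suppose $j=2$ or $3$. Then $u>0$ in the annulus, so $\mathcal Lw\ge0$ by (11). On the inner sphere, $w\le P_j-P_1+e^{-ck}\le-\Psi$. On the outer sphere, $w\le-\Psi$ by (17). Hence $w\le-\Psi$ in the annulus.

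Finally,

$$\Psi(z)\ge k^{-3}e^{-3kC_0t/R}-2^{2-3k}-e^{-ck}\ge e^{-Ckt}$$

when $\delta_0$ is small and $k$ is large. This proves (25).

**Step 6: the quadratic moments of $h$.** Choose a smooth function $b$ with values in $[0,1]$ and support in $[2\eta,\delta]$. Require it to be nondecreasing on $[2\eta,3\eta]$ and equal to one on $[3\eta,\delta/2]$. Let $\vartheta$ increase from zero to one, with

$$\vartheta'(t)=a_kb(t)e^{-N(t-3\eta)}.$$

The normalizing constant satisfies $e^{-N\eta}\le a_k\le2N$. Moreover, $\vartheta''\ge-N\vartheta'$ for $t\le\delta/2$.

Put $\vartheta_j=\vartheta(\ell_j/\nu)$ and $\psi=\vartheta_0\vartheta_2\vartheta_3$. By (12), on $\mathbb S\cap\{\ell_j\le\delta/2\}$,

$$\mathcal L\vartheta_j\ge\big(\ell_j:A-\delta-C/k-C\theta\big)\vartheta'(\ell_j)\ge c\,\vartheta'(\ell_j).\tag{26}$$

The coefficient of $\theta$ depends only on the matrices in Lemma 2, so we may include this requirement in the earlier choice of $\theta$.

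Let $Y$ be one of $Y^0,Y^1,Y^2$, so that $\mathcal LY=0$. The function $\psi$ equals one on the core, and $\chi=1$ on its support. Self-adjointness and (22) give

$$\int hY=-\int K(w-q)Y=-\int w\,\mathcal L(\psi Y).\tag{27}$$

Define

$$E_j=\{x\in\mathbb S:\ 2\eta\le\ell_j\le\delta/2,\ |S-\Sigma^j|\le\delta^{1/3}\},\qquad M_j=\int_{E_j}|w|\,\mathcal L\vartheta_j.$$

For small $\delta$, these sets are disjoint, (25) applies on them, and $\psi=\vartheta_j$ near $E_j$. Symmetry gives $M_2=M_3$. We also have

$$e^{-k(r_j/2+C\eta)}\le M_j\le e^{-k(r_j/2-\delta)}.\tag{28}$$

The upper bound follows from (13) and $|\mathcal L\vartheta_j|\le k^Ce^{N\eta}$. For the lower bound, restrict $S$ to a ball of radius $c\eta$ in $\mathcal S$ on which $3\eta\le\ell_j\le4\eta$ and $|S-\Sigma^j|\le C\eta$. There, (25) and (26) give $|w|\mathcal L\vartheta_j\ge e^{-C\eta k}$, while $I\le r_j+C\eta$.

Outside the sets $E_j$, the last integrand in (27) can be nonzero only where some $\ell_j\in[2\eta,\delta]$. There are two cases.

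- If $|S-\Sigma^j|>\delta^{1/3}$, then (13) gives $I\ge r+\delta$. This part contributes at most $e^{-k(r/2+\delta/2-C\eta)}$.
- Otherwise $\ell_j\ge\delta/2$, and $|\mathcal L(\psi Y)|\le k^Ce^{-N(\delta/2-3\eta)}$. By (24), this part contributes at most $e^{-k(r/2+\theta\delta/2-C\eta)}$.

If $\eta$ is sufficiently small relative to $\theta\delta$, both contributions are $o(M_0+M_2)$ by (28).

On $E_j$, inequality (26) gives $\mathcal L(\psi Y)=(Y+O(1/k))\mathcal L\vartheta_j$. Using the signs in (25), we conclude that

$$\int hY=-M_0\,Y:\Sigma^0+2M_2\,Y:\Sigma^2+O(\delta^{1/3})(M_0+M_2).\tag{29}$$

**Step 7: cancellation.** Choose $\delta^{1/3}$ sufficiently small relative to $\tau$.

If $p_0=\tau$, then (28) gives $M_0/M_2\to0$, so $\int hY^0>0$ by (29). If $p_0=-\tau$, then $M_2/M_0\to0$, so $\int hY^0<0$. Either case contradicts the fixed point condition (21). Hence $p_0$ is interior and $\int hY^0=0$.

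Since $Y^0:\Sigma^0\le3$, formula (29) now gives $M_0\ge(M_0+M_2)/3$. For $i=1,2$, it reads

$$\int hY^i=-M_0p_i+O(\delta^{1/3})(M_0+M_2).$$

At $p_i=\pm\tau$, this has the sign opposite to $p_i$, again contradicting (21). Thus all three moments vanish.

A quadratic form invariant under signed permutations of rows is a linear function of $S$. Since $\Pi_2h$ is also harmonic and mirror-invariant, it lies in the span of $Y^0,Y^1,Y^2$. Therefore $\Pi_2h=0$.

By (23), $u$ solves (10) away from the origin. Homogeneity extends its local Sobolev regularity across the origin, so it is a solution on $\mathbb R^{k\times3}$.

**Step 8: the exercise region.** By (17), $u>0$ near $\{S=A\}$. The form $P$ is indefinite, since $P\ne0$ and $P:\Sigma^0=0$. Choose a ball of fixed radius $2R$ in $\{\frac12\le\nu\le2\}$ on which $P_1\le-c$. On this ball, $u\le e^{-ck}$.

In $\{u>0\}$, (11) gives $\mathcal Lu\ge A:P>0$. If $u$ were positive at a point of the concentric ball of radius $R$, comparison with a quadratic would give $\sup u\ge cR^2$ on the larger ball. The constant is independent of $k$, because $\mathcal L|x|^2=\operatorname{tr}A$. This is impossible for large $k$. Hence $\{u=0\}$ has nonempty interior.

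Finally, let $\beta$ be the $54\times3$ matrix with rows $\beta_l$. It has rank three. For $X\in\mathbb R^{k\times54}$, set

$$V(X)=\tfrac12u(X\beta)-|X|^2.$$

Equation (10) becomes (4), with $n=54k$ and $f=kf_0/2>0$. Also $\mathcal Gg=kF[0]/2<0$. Properties 1 and 2 follow from those of $u$.

On the preimage of core $i$, the second derivative of $V$ in $X_{\alpha l}$ is $P_i(\beta_l)-2+o(1)$. By Lemma 2(3), the worst case there is unique and constant, and it gives $21k$ assets the highest volatility. The table in Appendix B shows that the three choices differ. This proves property 3.

For the remaining large values of $n$, add assets one at a time. For each added coordinate, subtract its square from $V$ and add one to $f$. All the stated properties are preserved. ∎

## References

E. Bayraktar and Y.-J. Huang. On the multidimensional controller-and-stopper games. *SIAM Journal on Control and Optimization*, 51, 2013.

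L. Caffarelli. The regularity of free boundaries in higher dimensions. *Acta Mathematica*, 139, 1977.

L. Caffarelli. The obstacle problem revisited. *Journal of Fourier Analysis and Applications*, 4, 1998.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

L. Caffarelli, L. Karp and H. Shahgholian. Regularity of a free boundary with application to the Pompeiu problem. *Annals of Mathematics*, 151, 2000.

Y. Cao and D. Li. Global solutions to the fully nonlinear obstacle problem. arXiv:2610.15313, 2026.

Q. Couanau. Optimal stopping and real options under volatility ambiguity. Preliminary working paper.

M. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27, 1992.

S. Eberle, A. Figalli and G. Weiss. Complete classification of global solutions to the obstacle problem. *Annals of Mathematics*, 201, 2025.

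L. Epstein and S. Ji. Ambiguous volatility and asset pricing in continuous time. *Review of Financial Studies*, 26, 2013.

X. Fernández-Real. Bellman equations with sub-Lipschitz Hessians. arXiv:2607.11618, 2026.

A. Figalli and H. Shahgholian. A general class of free boundary problems for fully nonlinear elliptic equations. *Archive for Rational Mechanics and Analysis*, 213, 2014.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

E. Indrei and A. Minne. Regularity of solutions to fully nonlinear elliptic and parabolic free boundary problems. *Annales de l'Institut Henri Poincaré C*, 33, 2016.

N. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

K.-A. Lee. *Obstacle Problems for the Fully Nonlinear Elliptic Operators*. PhD thesis, New York University, 1998.

K.-A. Lee and J. Park. The regularity theory for the double obstacle problem for fully nonlinear operator. arXiv:1805.02806, 2018.

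K.-A. Lee and H. Shahgholian. Regularity of a free boundary for viscosity solutions of nonlinear elliptic equations. *Communications on Pure and Applied Mathematics*, 54, 2001.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

N. Nadirashvili and S. Vlăduţ. Nonclassical solutions of fully nonlinear elliptic equations. *Geometric and Functional Analysis*, 17, 2007.

M. Nutz and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Annals of Applied Probability*, 25, 2015.

A. Petrosyan, H. Shahgholian and N. Uraltseva. *Regularity of Free Boundaries in Obstacle-Type Problems*. American Mathematical Society, 2012.

O. Savin and H. Yu. Regularity of the singular set in the fully nonlinear obstacle problem. arXiv:1905.02308, 2019.

A. Zahl. Free boundary regularity for non-convex fully nonlinear Alt–Phillips problems. arXiv:2608.01508, 2026.
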